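# A Short Convergence Proof for an Active-Set Method in $L^1$-Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the active-set method of Kärkkäinen, Kunisch, and Majava for discrete image denoising with $L^1$-fitting and quadratic regularization, with all subproblems solved exactly. We give a short proof of their theorem that the method stops at the minimizer after finitely many steps. The proof holds for every initialization and every symmetric positive definite stiffness matrix, and it needs neither a Lagrangian nor a descent estimate. For linear finite elements on a rectangular grid with $n$ unknowns, the same key lemma shows that at most $n+2$ subproblems are solved. An example shows that this order cannot be improved on square grids.

*AMS Subject Classifications:* 68U10, 90C25, 65K05.

*Keywords:* Denoising, non-smooth fitting, active-set methods, finite termination, discrete maximum principle.

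## 1. Introduction

A smooth image can be recovered from an observation $z$ containing outliers by solving

$$\min_{u\in H_0^1(\Omega)}\int_\Omega\Big[\frac{\beta}{2}|\nabla u|^2+|u-z|\Big]dx,\qquad \beta>0. \tag{1}$$

For the discretization of (1), Kärkkäinen, Kunisch, and Majava [6] proposed an active-set method. Each step fixes $u=z$ on a set of pixels and minimizes over the remaining ones. Their main result [6, Theorem 3.1] is that the method, with exact minimization in each step, terminates at the solution.

The proof in [6] follows a technique of Ito and Kunisch [5]. It derives saddle-point conditions for the constrained non-smooth subproblem and tracks four subsets of indices from one step to the next. It then combines a variational inequality with a coercivity estimate to show that the cost decreases strictly.

In the variable $u-z$, the discrete problem is of lasso type, and the method is related to the working-set algorithm of Roth and Fischer [10]. The schemes described in [1, Sect. 6.1] never remove a variable from the working set, so that their termination is immediate. The method of [6] does remove variables. Kowalski et al. [7] prove convergence of a variant of [10] through the theory of coordinate gradient descent. Cheng and Wong [3] treat another variant by describing the subdifferential and constructing descent directions from it.

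The proof given here compares each iterate directly with the minimizer, one pixel at a time. The monotonicity of the sign function shows that the error $d$ satisfies $d_i(Kd)_i\le0$, where $K$ is the stiffness matrix, at every pixel except those just released from the active set. When the method stops, no pixel has been released, and so $d=0$. That it does stop follows by looking at an iterate of least cost. The Lagrangian, the four index subsets, the variational inequality, and the coercivity estimate are all dispensed with. Two facts are retained from [6]: each iterate after the initial one is admissible for the next subproblem, and there are only finitely many subproblems. We prove both. The sign argument is the one familiar from uniqueness proofs for complementarity problems, cf. [4].

The pixelwise inequality also gives a bound on the number of steps. Counting active sets, as in [6], yields a bound of order $2^n$ for $n$ unknowns. For the finite element matrix on a rectangular grid, which is the setting of [6], we obtain $n+2$. Linear bounds are known for policy iteration on one-sided obstacle problems with M-matrices [2], [9], where the iterates are monotone. In our problem the error can have both signs, so we follow the pixel of largest error instead. This is similar in spirit to the elimination argument of Ye [12] for Markov decision problems. We have not found the linear bound for the method of [6] in the literature.

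The paper is arranged as follows. In Sect. 2, we state the discrete problem and record two elementary facts. Sect. 3 contains the algorithm, the convergence proof, and the iteration bound. In Sect. 4, an example shows that the bound has the right order.

## 2. Notations and Basic Formulations

### 2.1. Discrete Problem

Let $N=\{1,\dots,n\}$, $z\in\mathbb R^n$, and $\beta>0$. Let $K\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $M=\operatorname{diag}(M_1,\dots,M_n)$ with all $M_i>0$. The cost functional is

$$\mathcal J(u)=\frac\beta2\,u^TKu+\sum_{i\in N}M_i\,|u_i-z_i|. \tag{2}$$

In [6], $K$ is the stiffness matrix and $M$ the lumped mass matrix for (1). We use no further property of $K$ before Sect. 3.2.

Since $\mathcal J$ is continuous, coercive, and strictly convex, it has exactly one minimizer on every affine subspace. We denote its minimizer on $\mathbb R^n$ by $u^*$, and we put

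$$\lambda(u)=-\beta M^{-1}Ku,\qquad \lambda^*=\lambda(u^*).$$

### 2.2. Optimality in One Variable

Define $\operatorname{Sign}(a)=\{a/|a|\}$ for $a\ne0$ and $\operatorname{Sign}(0)=[-1,1]$. This map is monotone:

$$(a-b)(s-t)\ge0\qquad\text{for } s\in\operatorname{Sign}(a),\ t\in\operatorname{Sign}(b). \tag{3}$$

If $u$ minimizes $\mathcal J$ with respect to the $i$th variable, the others being fixed, then

$$\lambda_i(u)\in\operatorname{Sign}(u_i-z_i). \tag{4}$$

Indeed, write $\operatorname{Sign}(u_i-z_i)=[s_-,s_+]$. The left and right derivatives of $\mathcal J$ in that variable are $M_i(s_--\lambda_i(u))$ and $M_i(s_+-\lambda_i(u))$. At a minimum, the first is nonpositive and the second nonnegative.

In particular, $u^*$ satisfies (4) for every $i$. Thus $(u^*,\lambda^*)$ solves the optimality system of [6].

## 3. Algorithm and Convergence

**Algorithm 1: Active-Set Method of [6]**

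**Step $0^o$** Take any $u^0,\lambda^0\in\mathbb R^n$ and $c>0$. Put $k=0$.

**Step $1^o$** Form the active and inactive sets

$$J^k=\{j\in N:\ |\lambda_j^k+c(u^k-z)_j|\le1\},\qquad I^k=N\setminus J^k. \tag{5}$$

If $k>1$ and $J^k=J^{k-1}$, stop and return $(u^k,\lambda^k)$.

**Step $2^o$** Let $u^{k+1}$ minimize $\mathcal J(u)$ subject to $u=z$ on $J^k$, and put $\lambda^{k+1}=\lambda(u^{k+1})$.

**Step $3^o$** Increase $k$ by one and return to Step $1^o$.

In [6], the multiplier $\lambda^{k+1}$ is introduced through an optimality system for the subproblem. The first equation of that system is $\beta Ku^{k+1}+M\lambda^{k+1}=0$, so the iterates are the same as above.

### 3.1. Convergence Analysis

The indices in $J^{k-1}\setminus J^k$ are said to be *released* at step $k$.

**Lemma 3.1:** *Let $k\ge1$ and $d=u^k-u^*$. Then*

*(i) $u^k=z$ on $J^k$;*

*(ii) $d_i(Kd)_i\le0$ for every index $i$ that is not released at step $k$.*

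*Proof:* (i) Suppose that $u^k_j\ne z_j$. Then $j\notin J^{k-1}$, so the $j$th variable was free when $u^k$ was computed. By (4), $\lambda^k_j$ is the sign of $(u^k-z)_j$. Hence $|\lambda_j^k+c(u^k-z)_j|>1$, that is, $j\notin J^k$.

(ii) Here $i\notin J^{k-1}$ or $i\in J^k$. In either case $\lambda_i^k\in\operatorname{Sign}(u_i^k-z_i)$: in the first by (4), and in the second by (i) and (5). Since also $\lambda_i^*\in\operatorname{Sign}(u_i^*-z_i)$, (3) gives

$$0\le d_i(\lambda_i^k-\lambda_i^*)=-\beta M_i^{-1}\,d_i(Kd)_i. \qquad\square$$

**Theorem 3.1:** *Let $K$ be symmetric positive definite. For every $u^0$, $\lambda^0$, and $c>0$, Algorithm 1 stops after finitely many steps and returns $(u^*,\lambda^*)$.*

*Proof:* Suppose that the algorithm never stops. For $k\ge1$, the iterate $u^k$ is determined by the set $J^{k-1}$. These iterates therefore take finitely many values, and one of them, say $u^k$, has least cost. By Lemma 3.1 (i), it is admissible for the subproblem that defines $u^{k+1}$, so $u^{k+1}=u^k$ by uniqueness. Then $\lambda^{k+1}=\lambda^k$ and $J^{k+1}=J^k$, and the algorithm stops after all.

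At the step $k$ where it stops, no index is released. Summing Lemma 3.1 (ii) over $i$ gives $d^TKd\le0$. Hence $u^k=u^*$ and $\lambda^k=\lambda^*$. $\square$

**Remark 3.1:** This completes the proof of [6, Theorem 3.1]. Like that theorem, all results here assume that Step $2^o$ is solved exactly. They do not cover the inexact inner iteration of [6, Sect. 3.2].

### 3.2. Iteration Bound on Rectangular Grids

Now let $K$ be the matrix actually used in [6]. That is, $\Omega$ is a rectangle with a rectangular grid, each cell is cut along a diagonal, and $K$ is the stiffness matrix of the piecewise linear basis functions at the $n$ interior nodes.

The stiffness coefficient of an edge is $-\frac12(\cot\alpha+\cot\alpha')$, where $\alpha$ and $\alpha'$ are the opposite angles. It vanishes for the diagonals and is negative for horizontal and vertical edges. Since the basis functions of all nodes, including the boundary nodes, sum to one, we have

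$$(Kd)_i=\sum_{p\sim i}\omega_{ip}\,(d_i-d_p),\qquad \omega_{ip}>0. \tag{6}$$

Here $p$ runs over the four horizontal and vertical neighbours of $i$, and $d_p=0$ at boundary nodes. We number the interior nodes row by row, from left to right. The following is a form of the discrete maximum principle.

**Lemma 3.2:** *Let $K$ be as in (6), let $d\ne0$, and let $j$ be the smallest index at which $|d_j|$ is maximal. Then $d_j(Kd)_j>0$.*

*Proof:* For each neighbour $p$ of $j$, we have $d_j(d_j-d_p)\ge|d_j|(|d_j|-|d_p|)\ge0$. For the left neighbour the last inequality is strict, because this node lies on the boundary or has a smaller index. $\square$

Let $I^*=\{i\in N: u_i^*\ne z_i\}$. The next proof does not use Theorem 3.1.

**Theorem 3.2:** *Let $K$ be as in (6). For every $u^0$, $\lambda^0$, and $c>0$, we have $u^k=u^*$ for some $k$ with $1\le k\le|I^*|+1$. Algorithm 1 returns $(u^*,\lambda^*)$ after solving at most $|I^*|+2\le n+2$ subproblems.*

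*Proof:* Put $\delta_i=|z_i-u_i^*|$. List the elements of $I^*$ by decreasing $\delta_i$, breaking ties by increasing index.

Suppose that $k\ge1$ and $u^k\ne u^*$, and let $j_k$ be the smallest index at which $|u^k-u^*|$ is maximal. By Lemma 3.2 and Lemma 3.1 (ii),

$$j_k\in J^{k-1}\setminus J^k. \tag{7}$$

Thus the algorithm does not stop at step $k$. Moreover, $u^k=z$ at $j_k$, so the largest error of $u^k$ equals $\delta_{j_k}$, and $j_k\in I^*$.

Suppose that also $u^{k+1}\ne u^*$, and put $j=j_{k+1}$. Applying (7) to $k$ and $k+1$ gives $j\in J^k$ and $j\ne j_k$. By Lemma 3.1 (i), $|u_j^k-u_j^*|=\delta_j$. The choice of $j_k$ now implies that either $\delta_j<\delta_{j_k}$, or $\delta_j=\delta_{j_k}$ and $j>j_k$. In both cases $j_{k+1}$ comes after $j_k$ in the list.

Since the list has $|I^*|$ entries, $u^k=u^*$ for some $k$ with $1\le k\le|I^*|+1$. If the algorithm does not stop there, then $u^*$ is admissible for the next subproblem by Lemma 3.1 (i). Hence $u^{k+1}=u^*$ and $J^{k+1}=J^k$, and it stops at step $k+1$. $\square$

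## 4. Analytic Example

For obstacle problems, it is known that the active set may shrink by only one node or one layer of nodes per step [8], [9]. The same effect shows that the bound $|I^*|+1$ is attained. We use the standard fact that an irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse [11].

**Proposition 4.1:** *Let $K$ be as in (6). Let $p_1,\dots,p_s$, $s\ge1$, be distinct interior nodes such that $p_a\sim p_b$ exactly when $|a-b|=1$. Then there is a $z$ with $I^*=\{p_1,\dots,p_s\}$ for which Algorithm 1, started from $(u^0,\lambda^0)=(z,0)$, has $u^k\ne u^*$ for $1\le k\le s$.*

*Proof:* For $1\le k\le s$, put $S_k=\{p_1,\dots,p_k\}$. Let $x^k$ vanish outside $S_k$, and let $\beta M^{-1}Kx^k$ equal $1$ at $p_1$ and $0$ on the rest of $S_k$. By the fact just quoted, $x^k>0$ on $S_k$. Choose $\varepsilon>0$ so small that all entries of all the vectors $\varepsilon\beta M^{-1}Kx^k$ lie in $[-1,1]$. Define $z$ by requiring that $\lambda(z)$ equal $1+\varepsilon$ at $p_1$, $1$ at $p_2,\dots,p_s$, and $0$ elsewhere. Then $J^0=N$, $u^1=z$, and $I^1=S_1$.

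Assume that $I^k=S_k$, and put $v=z+\varepsilon x^k$. On $S_k$ we have $v>z$ and $\lambda(v)=1$, so the derivatives of $\mathcal J$ in the free variables vanish at $v$. By convexity, $u^{k+1}=v$. By (6), $\lambda(v)$ exceeds $1$ at $p_{k+1}$ if $k<s$, and it equals $1$ at the later nodes of the path. Off the path it lies in $[-1,1]$, by the choice of $\varepsilon$.

Therefore $I^{k+1}=S_{k+1}$ for $k<s$, and $I^{s+1}=S_s$. The algorithm stops at step $s+1$, so $u^*=z+\varepsilon x^s$ and $I^*=S_s$. The iterates $u^1,\dots,u^s$ all agree with $z$ at $p_s$, whereas $u^*$ does not. $\square$

On a square array of $n$ interior nodes, take all odd-numbered rows and join them at alternating ends through single nodes of the even-numbered rows. This path satisfies the hypothesis with $s\ge n/2$. Hence, on such grids, the worst-case number of subproblems solved by Algorithm 1 lies between $n/2+1$ and $n+2$.

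## References

[1] Bach, F., Jenatton, R., Mairal, J., Obozinski, G.: Optimization with sparsity-inducing penalties. Found. Trends Mach. Learn. *4*, 1–106 (2012).

[2] Bokanowski, O., Maroso, S., Zidani, H.: Some convergence results for Howard's algorithm. SIAM J. Numer. Anal. *47*, 3001–3026 (2009).

[3] Cheng, S.-W., Wong, M. T.: A dynamic working set method for compressed sensing. arXiv:2505.09370 (2025).

[4] Cottle, R. W., Pang, J.-S., Stone, R. E.: The linear complementarity problem. Boston: Academic Press 1992.

[5] Ito, K., Kunisch, K.: An active set strategy based on the augmented Lagrangian formulation for image restoration. Math. Model. Numer. Anal. (M2AN) *33*, 1–21 (1999).

[6] Kärkkäinen, T., Kunisch, K., Majava, K.: Denoising of smooth images using $L^1$-fitting. Computing *74*, 353–376 (2005).

[7] Kowalski, M., Weiss, P., Gramfort, A., Anthoine, S.: Accelerating ISTA with an active set strategy. In: OPT 2011, Workshop on Optimization for Machine Learning (2011).

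[8] Papadopoulos, I. P. A., Hintermüller, M.: Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622 (2026).

[9] Reisinger, C., Witte, J. H.: On the use of policy iteration as an easy way of pricing American options. SIAM J. Financial Math. *3*, 459–478 (2012).

[10] Roth, V., Fischer, B.: The group-lasso for generalized linear models: uniqueness of solutions and efficient algorithms. In: Proc. 25th Int. Conf. on Machine Learning, pp. 848–855 (2008).

[11] Varga, R. S.: Matrix iterative analysis, 2nd ed. Berlin: Springer 2000.

[12] Ye, Y.: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. *36*, 593–603 (2011).
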